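# STEADY STATES THAT ARE NOT DETERMINED BY THE HISTORY OF SHOCKS IN A ONE-GOOD ACTIVITY ANALYSIS MODEL

Claude

*Autonomous unpublished manuscript*

We study discounted optimal accumulation of a single good that can be invested in two risky activities, with independent and identically distributed shocks and strictly concave utility. For every discount factor and every pair of smooth neoclassical production functions (Cobb–Douglas, for instance), we construct (i) a smooth utility function and a smooth density of shocks for which the capital stock has a unique, globally stable, nontrivial invariant distribution, and yet no nontrivial stationary optimal program is a function of the history of the shocks; and (ii) a utility function and a three-valued shock for which there is a continuum of ergodic invariant distributions. Thus the discounted golden rule need not exist under uncertainty, and the Brock–Mirman theorem does not extend from one activity to two.

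## 1. INTRODUCTION

UNDER CERTAINTY, a convex model of optimal growth has a nontrivial stationary optimal program, the discounted golden rule, at every discount factor for which the technology is sufficiently productive (Peleg and Ryder [15], Khan and Mitra [8]). Under uncertainty there are two candidates for its role. One is a stationary program in the sense of Radner [16], in which the stock is a fixed function of the history of the shocks. The other is an invariant distribution, which Majumdar and Radner [10] obtain in an activity analysis model whose state is the pair (history, stock). The first always gives rise to the second. We ask about the converse: can a nontrivial steady state always be chosen so that the history determines the stock?

Programs of the first kind are known to exist in three cases: when there is no discounting [16]; when curvature conditions hold and the discount factor is close to one (Marimon [11]); and when there is one good and one activity, so that the optimal law of motion is increasing. In the last case the nontrivial invariant distribution is also unique (Brock and Mirman [4]; see Olson and Roy [14] for later work). Ochs and Oseledets [13] have shown that Brouwer's theorem has no analogue for random dynamical systems, but their maps do not come from optimization. We know of no earlier productive convex growth model in which the golden rule has been shown not to exist.

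We show that the answer is negative as soon as there is a choice of technique. There is one good, and output is $\omega_1x_1^{\alpha}+\omega_2x_2^{\alpha}$ when the amounts $x_1,x_2$ are invested; any other pair of smooth neoclassical production functions would serve as well. This is the smallest instance of [10] in which investment has to be divided among activities. It is also a case of Brock's many-process model [3].

For every discount factor $\delta$, we find a smooth utility function and a smooth density of shocks with the following properties. From any positive initial stock, the distribution of the stock converges to one and the same limit. Nevertheless, in the steady state the entire infinite past of the shocks does not reveal the current stock, and no golden rule exists (Theorem 4.3). With a three-valued shock, even uniqueness in distribution can fail, and there can be a continuum of ergodic steady states (Theorem 4.2).

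Both results rest on the fact that any map of an interval with Lipschitz constant below $\delta^{-1/2}$ can be the optimal law of motion under a shock that occurs with probability arbitrarily close to one (Theorem 4.1). This recalls the deterministic indeterminacy theorems of Boldrin and Montrucchio [2] and of Mitra and Sorger [12], where the same constant appears. Those theorems construct a reduced-form return function of two successive stocks, and they have no counterpart in the deterministic one-good model with utility from consumption alone, where optimal paths are monotone. Here the production functions are given in advance and the irregular motion comes from hedging. The division of investment responds to marginal utility in rare events, and this can be prescribed separately from marginal utility in normal times.

We also identify what survives. Any two optimal paths from positive stocks come arbitrarily close with positive probability, and this gives a unique steady state when the shock has a density (Proposition 3.1, Corollary 3.1). With one activity, or with at most two values of the shock, a golden rule exists (Proposition 3.2).

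The utility functions and shock distributions in our examples are constructed, and they depend on $\delta$, so there is no conflict with [11]. The shocks include rare large events, and nothing is claimed about particular families such as isoelastic utility. The constructions are in the Appendix.

## 2. A ONE-GOOD MODEL WITH A CHOICE OF ACTIVITIES

### 2.1. *Notation*

For vectors we write $x\cdot y$ for the inner product, $\|x\|=\sum|x_j|$, and $x\gg y$ if $x_j>y_j$ for all $j$. The vector $(1,\dots,1)$ is denoted by $\mathbf 1$. The length of an interval $A$ is $|A|$. A superscript on a map denotes iteration. Inequalities for derivatives of Lipschitz functions hold almost everywhere.

### 2.2. *The Environment*

The shocks $\omega_t\in R^J$, $-\infty<t<\infty$, are independent with common distribution $\nu$. The *history* at date $t$ is $h_t=(\dots,\omega_{t-1},\omega_t)$.

ASSUMPTION A.1: The support $W$ of $\nu$ is a compact subset of the strictly positive orthant.

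### 2.3. *Activities, Preferences, and Prices*

There are $J$ activities. Operating them at levels $z\in R^J_+$ uses $R(z)=\sum_jR_j(z_j)$ units of the good and yields $\omega_{t+1}\cdot z$ units at the next date. Consumption and the stock therefore satisfy

$$c_t=k_t-R(z_t)\ge0,\qquad k_{t+1}=\omega_{t+1}\cdot z_t. \tag{2.1}$$

The planner maximizes $E\sum_{t\ge0}\delta^tu(c_t)$, where $0<\delta<1$.

ASSUMPTION A.2: Each $R_j$ is continuous on $R_+$ and $C^\infty$ on $(0,\infty)$, with $R_j(0)=0$, $R_j''>0$, $R_j'(0+)=0$, and $R_j'(\infty)=\infty$.

ASSUMPTION A.3: The function $u$ is bounded and continuous on $R_+$. On $(0,\infty)$ it has a continuous, positive, strictly decreasing derivative, and $u'(0+)=\infty$.

The production function of activity $j$ is thus $\omega_jR_j^{-1}$, and the Cobb–Douglas case is $R_j(z)=z^{1/\alpha}$ with $0<\alpha<1$. On any bounded range of stocks, this is a special case of the model of [10], satisfying all of its assumptions, with a labor supply too large to bind.

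The following facts are standard (see [1], [3], [10]). The value function $V$ is bounded, strictly increasing, and strictly concave. There is a unique optimal policy $z=f(k)$, and it is continuous. For $k>0$, consumption is positive and $f(k)\gg0$. The *price* $p(k)=V'(k)=u'(k-R(f(k)))$ is continuous and strictly decreasing. Writing $G_\omega(k)=\omega\cdot f(k)$ for the optimal law of motion, one has

$$p(k)\,\nabla R(f(k))=\delta\int p(G_\omega(k))\,\omega\,d\nu(\omega). \tag{2.2}$$

The zero stock is absorbing, and we exclude it from the two definitions that follow. A *steady state* is an invariant distribution on $(0,\infty)$ of the Markov chain $k_{t+1}=G_{\omega_{t+1}}(k_t)$. It determines a two-sided stationary process $(k_t,\omega_t)$ in which $\omega_{t+1}$ is independent of everything dated $t$ or earlier. A *golden rule* is a positive measurable function $k^*$ of the history such that

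$$k^*(h_{t+1})=G_{\omega_{t+1}}(k^*(h_t))\quad\text{almost surely.} \tag{2.3}$$

The distribution of a golden rule is a steady state.

LEMMA 2.1: *Assume* A.1–A.3, *and let $k>k'>0$. Put $p=p(k)$, $p'=p(k')$, $q=p(G_\omega(k))$, $q'=p(G_\omega(k'))$, and $\Delta=G_\omega(k)-G_\omega(k')$. Then* (i) $EV(G_\omega(k))>EV(G_\omega(k'))$; (ii) *with positive probability, $\Delta>0$ and $1<q'/q<p'/p$.*

PROOF: Let $z=f(k)$, $z'=f(k')$, and $d=R(z)-R(z')$. Since $p<p'$, (2.2) shows that $z\ne z'$. Multiply the two instances of (2.2) by $z-z'$. Strict convexity of $R$ gives

$$\delta E[q\Delta]>pd,\qquad \delta E[q'\Delta]<p'd .$$

Since $(q'-q)\Delta\ge0$ for every $\omega$, it follows that

$$0\le\delta E[(q'-q)\Delta]<(p'-p)d<(p'/p-1)\,\delta E[q\Delta]. \tag{2.4}$$

Hence $E[q\Delta]>0$, and (i) follows from the concavity of $V$. Replacing $\Delta$ by $\Delta^+=\max(\Delta,0)$ can only lower the first expectation in (2.4) and raise the last. Therefore $E[\Delta^+(q'-qp'/p)]<0$, which gives (ii). *Q.E.D.*

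Call an interval *invariant* if every $G_\omega$, $\omega\in W$, maps it into itself. The next lemma adapts a bound known for one activity (Chatterjee and Shukayev [5]).

LEMMA 2.2: *Under* A.1–A.3 *there are invariant intervals $[a,b]$ with $a>0$ arbitrarily small and $b$ arbitrarily large. In particular, a steady state exists.*

PROOF: Since $R(z)/\|z\|\to\infty$, the interval $[0,b]$ is invariant for all large $b$. Let $0<\underline\omega<\bar\omega$ bound the coordinates of the points of $W$, and put $r=\bar\omega/\underline\omega$. If $k\ge a$, Lemma 2.1(i) gives $\bar\omega\|f(k)\|\ge\underline\omega\|f(a)\|$, and so $G_\omega(k)\ge\bar\omega\|f(a)\|/r^2$. It is therefore enough to find arbitrarily small $a$ with $\bar\omega\|f(a)\|\ge r^2a$.

If there are none, then (2.2) gives $p(a)R_1'(f_1(a))\ge\delta\underline\omega\,p(r^2a)$ for all small $a$. As $R_1'(f_1(a))\to0$, we get $ap(a)\ge2\,r^2a\,p(r^2a)$ for all small $a$. Then $ap(a)$ is unbounded near zero, contradicting $ap(a)\le V(a)-V(0)$.

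Finally, a chain generated by continuous maps of a compact set has an invariant distribution. *Q.E.D.*

## 3. STABILITY PROPERTIES THAT SURVIVE THE CHOICE OF ACTIVITIES

Assumptions A.1–A.3 are maintained in this section. Lemma 2.1(ii) does not say that the order of two stocks is preserved. It says that *some* shocks preserve the order and bring the prices closer together. This has the following consequence.

PROPOSITION 3.1: *Let $[a,b]$ be invariant, $a>0$, and let $\epsilon>0$. There are $n$ and $\eta>0$ such that any two optimal paths that start in $[a,b]$ and receive the same shocks satisfy $\Pr(|k_n-k_n'|<\epsilon)\ge\eta$.*

PROOF: Let $\rho_t=|\log p(k_t)-\log p(k'_t)|$. Choose $\epsilon'>0$ so that $\rho_t<\epsilon'$ implies $|k_t-k_t'|<\epsilon$. By Lemma 2.1(ii), each initial pair satisfies

$$\Pr\big(\rho_1<\max(\rho_0-\kappa,\epsilon')\big)>\kappa$$

for some $\kappa>0$. For fixed $\kappa$, the set of pairs satisfying this inequality is open, by Fatou's lemma, and it grows as $\kappa$ falls. By compactness one $\kappa$ serves for all of $[a,b]^2$. Take $n$ with $n\kappa\ge\log(p(a)/p(b))$, and $\eta=\kappa^n$. *Q.E.D.*

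COROLLARY 3.1: *If $\nu$ has a density, the steady state is unique, and from every $k_0>0$ the distribution of $k_t$ converges to it geometrically in total variation.*

PROOF: The distribution of $\omega\cdot z$ is continuous in total variation for $z\gg0$, because invertible linear changes of variable act continuously on $L^1(R^J)$. On an invariant interval, choose $\epsilon$ so that the one-step distributions from stocks less than $\epsilon$ apart are within $1/2$ of each other. By Proposition 3.1, any two $(n+1)$-step distributions are within $1-\eta/2$ of each other. The $(n+1)$-step operator is thus a strict contraction on the distributions on that interval. By Lemma 2.2, such intervals exhaust $(0,\infty)$. *Q.E.D.*

PROPOSITION 3.2: *If $J=1$, or if $W$ has at most two points, then every $G_\omega$ is increasing and a golden rule exists.*

PROOF: Use the notation of Lemma 2.1. If $J=1$ or $W$ is a single point, the sign of $\Delta$ does not depend on $\omega$, so $\Delta>0$.

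Suppose that $W$ has two points and that $\Delta\le0$ at one of them. There $q'/q\le1<p'/p$. At the other point, $q'/q<p'/p$ by Lemma 2.1(ii). Thus $q'/p'<q/p$ at both points, and (2.2) gives $f(k')\ll f(k)$. This contradicts $\Delta\le0$.

Now let $[a,b]$ be invariant, $a>0$. The sequence $G_{\omega_t}\circ\cdots\circ G_{\omega_{t-n}}(b)$ is nonincreasing in $n$, and its limit satisfies (2.3). *Q.E.D.*

## 4. THE OPTIMAL LAW OF MOTION AND ITS STEADY STATES

In this section $J=2$. The discount factor $\delta\in(0,1)$ and the functions $R_1,R_2$ satisfying A.2 are *arbitrary and fixed*. Each theorem asserts the existence of $\nu$ and $u$ satisfying A.1 and A.3. By Proposition 3.2, a law of motion that is not monotone requires at least two activities and three values of the shock. These numbers suffice.

THEOREM 4.1: *Let $T:[0,1]\to[0,1]$ have a Lipschitz constant less than $\delta^{-1/2}$. There are a utility function and a three-point distribution $\nu$, giving probability as close to one as we please to a point $\omega^0$, such that $G_{\omega^0}$ is affinely conjugate to $T$ on an interval of positive stocks.*

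This alone says little about the long run, since the two rare shocks occur infinitely often and each of them, in our construction, brings paths together. In the next theorem, a run of normal periods undoes the effect of a rare shock exactly.

THEOREM 4.2: *There are a utility function and a three-point distribution $\nu$ for which there is a continuum of mutually singular ergodic steady states.*

By Corollary 3.1, this multiplicity cannot occur when the shock has a density. The dependence of the stock on something other than the shocks can persist, however. Our main result is the following.

THEOREM 4.3: *There are a utility function that is $C^\infty$ with $u''<0$ on $(0,\infty)$, and a distribution $\nu$ with a $C^\infty$ density, such that:*

(i) *there is exactly one steady state $\mu$, and from every $k_0>0$ the distribution of $k_t$ converges to $\mu$ geometrically in total variation;*

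(ii) *there is no golden rule;*

(iii) *two optimal paths whose initial stocks are drawn independently from $\mu$, and which then receive the same shocks, satisfy $\inf_tE(k_t-k_t')^2>0$.*

The three theorems are proved in the Appendix. For the last we need a test that shows that a stationary process is not a function of the shocks. It is an elementary one-dimensional form of the relation between entropy and Lyapunov exponents for random maps (see Ledrappier and Young [9]).

LEMMA 4.1: *Let $B$ be a finite union of compact intervals. Let $g_\omega:B\to B$, $\omega\in W$, be $C^1$ maps, with $g_\omega(p)$ and $g_\omega'(p)$ jointly continuous. Suppose that there is a measurable function $\iota(\omega,p)$ with finitely many values such that $g_\omega$ is one-to-one on each level set of $\iota(\omega,\cdot)$. Let $(p_t,\omega_t)$ be a stationary process with $p_{t+1}=g_{\omega_{t+1}}(p_t)$, in which $\omega_{t+1}$ is independent of the past. If $p_0$ has a bounded density and*

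$$\chi=E\log|g'_{\omega_1}(p_0)|>0,$$

*then $p_0$ is not almost surely equal to a function of $h_0$.*

PROOF: Let $m$ be the distribution of $p_0$, let $\bar m$ bound its density, and put $\iota_t=\iota(\omega_{t+1},p_t)$. Fix $\omega_1,\dots,\omega_n$, and let $g=g_{\omega_n}\circ\cdots\circ g_{\omega_1}$. The values of $(\iota_0,\dots,\iota_{n-1})$ partition $B$ into finitely many sets $A$; write $A(p)$ for the one containing $p$. On each of them $g$ is one-to-one, so $\int_A|g'|\,dp\le|B|$, the total length of $B$. Consequently

$$\int|g'(p)|\,m(A(p))\,dm(p)\le\bar m|B|\sum_Am(A)=\bar m|B| .$$

Apply Jensen's inequality to the logarithm, and then average over the shocks. With $\mathsf H$ denoting entropy, the chain rule and stationarity give

$$\mathsf H(\iota_0,\dots,\iota_{n-1}\mid\omega_1,\dots,\omega_n)\ge n\chi-\log(\bar m|B|). \tag{4.1}$$

The left side is at most

$$\sum_{t=0}^{n-1}\mathsf H(\iota_t\mid\omega_1,\dots,\omega_{t+1})=\sum_{t=0}^{n-1}\mathsf H(\iota_0\mid\omega_{1-t},\dots,\omega_1).$$

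By martingale convergence, the terms of the last sum decrease to $\mathsf H(\iota_0\mid h_1)$. Dividing by $n$, we obtain $\mathsf H(\iota_0\mid h_1)\ge\chi>0$. If $p_0$ were a function of $h_0$, then $\iota_0$ would be a function of $h_1$, and this entropy would vanish. *Q.E.D.*

## APPENDIX

We take the price as the state variable, prescribe its motion, and recover the utility function at the end. Below, $K(p)$ is the stock at which the price is $p$, and $Z(p)$ is the corresponding vector of activity levels.

L.a.1. *Assume* A.1 *and* A.2. *Let $S\subset(0,\infty)$ be a finite union of compact intervals. Let $K$ and $Z\gg0$ be continuous on $S$, with $K$ strictly decreasing. Suppose that $C=K-R\circ Z$ is positive and strictly decreasing, that $\omega\cdot Z(p)\in K(S)$ for all $\omega\in W$ and $p\in S$, and that*

$$p\,\nabla R(Z(p))=\delta\int K^{-1}(\omega\cdot Z(p))\,\omega\,d\nu(\omega). \tag{a.1}$$

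*Then there is a utility function satisfying* A.3 *for which $f\circ K=Z$ on $S$. If $C$ is $C^\infty$ with $C'<0$, then $u$ can be taken $C^\infty$ with $u''<0$ on $(0,\infty)$.*

PROOF: Set $u'(C(p))=p$. Extend $u'$ to a continuous, positive, strictly decreasing, integrable function on $(0,\infty)$ with $u'(0+)=\infty$. In the smooth case, make the extension smooth with a negative derivative. Put $u(c)=\int_0^cu'$.

From a stock in $K(S)$, consider the program $z_t=Z(p_t)$, where $p_t=K^{-1}(k_t)$. Let tildes denote any other feasible program from the same stock. By concavity of $u$, convexity of $R$, and (a.1),

$$u(c_t)-u(\tilde c_t)\ge p_t(k_t-\tilde k_t)-p_t\nabla R(z_t)\cdot(z_t-\tilde z_t)=p_t(k_t-\tilde k_t)-\delta E_t[p_{t+1}(k_{t+1}-\tilde k_{t+1})].$$

The expected discounted sum of these differences over $t<n$ is therefore at least $-\delta^nE[p_nk_n]$, which tends to zero. The program is optimal. *Q.E.D.*

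### *The Basic Construction*

Put $\gamma=\sqrt\delta$. Fix $L$ with $1\le L<1/\gamma$, and $\theta$ with $\gamma L<\theta<1$. Fix $e\in R^2$ with $\gamma<e_2<e_1<1$, and define the strictly positive vectors

$$v_1=\tfrac12(\mathbf 1-e),\qquad v_2=\tfrac12(\mathbf 1+e),\qquad v_0=\gamma e=\gamma(v_2-v_1).$$

The vectors $v_1,v_2$ are linearly independent. Let $z^*$ solve $\nabla R(z^*)=\mathbf 1$, and put $Y^*=v_0\cdot z^*/\delta$. Then

$$Y^*=e\cdot z^*/\gamma>\mathbf 1\cdot z^*>R(z^*). \tag{a.2}$$

We shall choose a large $N\ge20$, and then a small $\ell>0$. *Both depend only on the data fixed so far.* Prices will lie in $B=B_1\cup B_0$, where

$$B_1=[1,2],\qquad B_0=[N,N+4].$$

Inside $B_0$ we single out $U=[N,N+1]$ and $I=[N+2,N+3]$. Put

$$\kappa_0=1,\qquad\kappa_1=(1+\gamma)N/1.75,\qquad\kappa_2=(1-\gamma)N/1.35 .$$

The map $g_s:B\to B$ will give the next price after shock $s=0,1,2$. We call shock $0$ *normal* and the other two *rare*. The Euler equation will take the form

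$$p\,\nabla R(Z(p))=g_0(p)\,v_0+\kappa_1g_1(p)\,v_1+\kappa_2g_2(p)\,v_2. \tag{a.3}$$

*Step 1: the interval $B_0$.* Let $g_0:B_0\to I$ be **any** map with Lipschitz constant at most $L$. Define $Z$ on $B_0$ by

$$\mathbf 1\cdot(Z(p)-z^*)=-\theta\ell\,(p-N),\qquad e\cdot(Z(p)-z^*)=-\gamma\ell\,(g_0(p)-N), \tag{a.4}$$

and then define $g_1,g_2$ on $B_0$ by (a.3).

As $\ell\to0$, $Z$ tends to $z^*$ in the Lipschitz norm, uniformly in $g_0$. Since $\mathbf 1=v_1+v_2$, it follows that, in the same sense,

$$\kappa_1g_1\to p+\gamma g_0,\qquad\kappa_2g_2\to p-\gamma g_0 .$$

Both limits have slopes at least $1-\gamma L>0$. Hence, for $N$ large and then $\ell$ small, $Z\gg0$ and

$$g_1(B_0)\subset[1.7,1.8],\qquad g_2(B_0)\subset[1.3,1.4],\qquad\kappa_sg_s'\ge\tfrac12(1-\gamma L)\quad(s=1,2).$$

From (a.4) we also have, on $B_0$ and for small $\ell$,

$$(v_s\cdot Z)'\le-\tfrac\ell2(\theta-\gamma L)<0\quad(s=1,2),\qquad|(R\circ Z)'|\le\theta\ell+O(\ell^2)<\ell. \tag{a.5}$$

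*Step 2: the interval $B_1$.* Let

$$g_0:B_1\to U,\qquad g_1:B_1\to[1.5,1.6],\qquad g_2:B_1\to[1.1,1.2]$$

be **any** increasing bi-Lipschitz maps with Lipschitz constants at most $N/4$, $1/4$, and $1/4$, respectively. This time use (a.3) to define $Z$, which A.2 permits.

The right side of (a.3) is at least $\frac N2[v_0+(1+\gamma)v_1+(1-\gamma)v_2]=\frac N2\mathbf 1$. So $R_j'(Z_j)\ge5$, and $R_j'(Z_j)$ is bounded above in terms of $N$. Moreover $pg_s'\le g_s/2$ for each $s$, whence $(g_s/p)'\le-g_s/(2p^2)$, and the derivative of $R_j'(Z_j)$ is at most $-5/4$. There is thus an $\eta>0$, independent of $\ell$ and of the maps $g_s$, such that

$$Z_j\ge z_j^*+\eta,\qquad Z_j'\le-\eta\qquad\text{on }B_1\quad(j=1,2). \tag{a.6}$$

For small $\ell$, Steps 1 and 2 give the following property.

(p) *For $s=1,2$, the function $g_s$ is increasing and $v_s\cdot Z$ is positive and decreasing, and both are bi-Lipschitz on all of $B$. The sets $g_s(B)$ lie in the interior of $B_1$, with $g_2(B)$ to the left of $g_1(B)$.*

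*Step 3: stocks and shocks.* On $S_0=g_0(B_1)\cup I$ define

$$Y(q)=Y^*-\ell(q-N)\ \text{ for }q\in I,\qquad Y(g_0(p))=v_0\cdot Z(p)/\delta\ \text{ for }p\in B_1 .$$

By (a.4), the identity $Y\circ g_0=v_0\cdot Z/\delta$ then holds on all of $B$.

By (a.6), on $g_0(B_1)$ both $-Y'$ and $Y-Y^*$ exceed a positive constant that does not depend on $\ell$. For small $\ell$, therefore,

$$Y(q)-Y(q')\ge\ell(q'-q)\qquad\text{for all }q<q'\text{ in }S_0. \tag{a.7}$$

By (a.2), (a.5), and (a.7), the function $Y-R\circ Z$ is strictly decreasing and, for small $\ell$, positive on $S_0$. This completes the choice of $\ell$.

For small $\epsilon>0$, let $\nu$ give probability $\pi_s$ to $\omega^s$, where

$$\pi_1=\epsilon,\qquad\pi_2=\epsilon^2,\qquad\pi_0=1-\epsilon-\epsilon^2,\qquad\omega^s=\frac{\kappa_sv_s}{\delta\pi_s}.$$

On $S=S_0\cup g_1(B)\cup g_2(B)$ define

$$K=Y/\pi_0\ \text{ on }S_0,\qquad K=(\omega^s\cdot Z)\circ g_s^{-1}\ \text{ on }g_s(B)\quad(s=1,2).$$

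Then $\omega^s\cdot Z(p)=K(g_s(p))$ for all $s$ and all $p\in B$.

On $S_0$, both $K$ and $C=K-R\circ Z$ are positive and strictly decreasing, since $\pi_0<1$. On $g_s(B)$, $s=1,2$, property (p) shows that $K$ is $1/\pi_s$ times a fixed positive, decreasing, bi-Lipschitz function, while $R\circ Z$ is a fixed Lipschitz function. The sets $g_2(B)$, $g_1(B)$, $S_0$ occur in this order, and on them $K$ is of order $\epsilon^{-2}$, $\epsilon^{-1}$, and $1$. So for all small $\epsilon$, both $K$ and $C$ are positive and strictly decreasing on $S$. Equation (a.3) now becomes (a.1).

By L.a.1, *for every sufficiently small $\epsilon$ there is a utility function for which $G_{\omega^s}\circ K=K\circ g_s$ on $S$, $s=0,1,2$. The maps $g_s$ do not depend on $\epsilon$.*

PROOF OF THEOREM 4.1: Take $L$ at least as large as the Lipschitz constant of $T$. Put $g_0(N+2+y)=N+2+T(y)$ for $0\le y\le1$, and extend $g_0$ to $B_0$ by constants. Use affine maps in Step 2. Since $K$ is affine on $I$, the interval $K(I)$ has the required property. *Q.E.D.*

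### *A Continuum of Steady States*

PROOF OF THEOREM 4.2: (a) *A slow version of the tent map.* We use an iterated form of the "square root" construction of interval dynamics (Štefan [17]). Choose $m=2^j$ and $L$ with $\lambda=2^{1/m}<L<1/\gamma$. For $0\le i<m$, with binary expansion $i=\sum_lb_l2^l$, put

$$x_i=\sum_lb_lD^{j-l},\qquad A_i=[x_i,\,x_i+\lambda^i],$$

where $D$ is large. For $i<m-1$, let $T$ map $A_i$ onto $A_{i+1}$ by an increasing affine map. On $A_*=A_{m-1}$, put $T(x_{m-1}+\lambda^{m-1}y)=1-|2y-1|\in A_0$.

On each $A_i$ the Lipschitz constant of $T$ is $\lambda$. If $l$ is the lowest binary digit at which $i$ and $i'$ differ, then $|x_i-x_{i'}|=D^{j-l}(1+O(1/D))$. This $l$ is unchanged when $1$ is added, modulo $m$, to both indices. For large $D$, therefore, the $A_i$ are disjoint and $T$ has Lipschitz constant at most $L$ on their union. On $A_*$, the iterate $T^m$ is the full tent map.

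Rescale so that the $A_i$ lie in $I$. Let $g_0=T$ on the $A_i$, and let $g_0$ map $U$ onto $A_*$ by an increasing affine map. Extend $g_0$ to $B_0$ by linear interpolation, and by a constant at the right end. This map is admissible in Step 1, which then determines $g_1$ and $g_2$ on $B_0$.

(b) *Undoing the rare shocks.* Call an increasing affine map $\psi:A_*\to U$ a *return* if $g_0^n\circ\psi$ is the identity for some $n$. The $r$th iterate of the tent map has $2^r$ full affine branches of equal length, alternately increasing and decreasing. Hence every open subinterval of $U$ contains the range of a return.

For each $A\in\{U,A_0,\dots,A_{m-1}\}$, some iterate of $g_0$ is an increasing affine bijection $\alpha_A:A\to A_*$. The sets $g_s(A)$, $s=1,2$, are disjoint compact intervals in $B_1$. Choose returns $\psi_{s,A}$ whose ranges are disjoint, interior to $U$, and in the same order as these intervals. Define $g_0$ on $g_s(A)$ by

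$$g_0\circ g_s=\psi_{s,A}\circ\alpha_A\qquad\text{on }A. \tag{a.8}$$

Put $g_0(1)=N$ and $g_0(2)=N+1$, and interpolate linearly. This gives an increasing bi-Lipschitz bijection $g_0:B_1\to U$.

For each $s$, take the ranges of the $\psi_{s,A}$ inside one very short interval. The slope of $g_0$ is then at most $5$ on the convex hull of $\bigcup_Ag_s(A)$. The three remaining gaps in $B_1$ have length at least $0.2$, so the slope is at most $5\le N/4$ there as well.

Next choose returns $\psi_1,\psi_2$ with ranges in $g_0([1.5,1.6])$ and $g_0([1.1,1.2])$, respectively, and define $g_s$ on $B_1$ by

$$g_s=(g_0|_{B_1})^{-1}\circ\psi_s\circ g_0^2. \tag{a.9}$$

If these ranges are short enough, the maps are admissible in Step 2.

The compact set $Q=B_1\cup U\cup\bigcup_iA_i$ is mapped into itself by $g_0$, $g_1$, and $g_2$. By (a.8) and (a.9), there is an $n_0$ such that, for every $p\in Q$ and $s=1,2$,

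$$g_0^{\,n}(g_s(p))=g_0^{\,n'}(p)\qquad\text{for some }n\le n_0,\ n'\ge0. \tag{a.10}$$

Carry out Step 3 with $\epsilon$ so small that $\pi_0>n_0(1-\pi_0)$.

(c) *The steady states.* An iterate of the tent map contains the full shift on two symbols, which has a continuum of minimal sets (the Sturmian ones, for example). So $g_0$ has a continuum of pairwise disjoint compact invariant sets $\Lambda\subset\bigcup_iA_i$.

Fix one of them. For $p\in Q$, let $d(p)\le\infty$ be the least $n$ with $g_0^n(p)\in\Lambda$. A normal shock replaces $d$ by $(d-1)^+$. By (a.10), a rare shock raises $d$ by at most $n_0$. If $p_0\in\Lambda$, then $d(p_t)$ is dominated by a reflected random walk with bounded steps and negative drift. The distributions of $d(p_t)$ are therefore tight.

Any weak limit of the time averages of the distributions of $p_t$ is an invariant distribution on $S\cap Q$. The sets $\{d\le n\}$ are closed, so this limit is carried by $\{d<\infty\}$, and so is some ergodic component of it. The sets $\{d<\infty\}$ that belong to disjoint sets $\Lambda$ are disjoint. The images of these ergodic distributions under $K$ are the required steady states. *Q.E.D.*

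REMARK: A related phenomenon for non-invertible random maps of the circle, namely atomic stationary measures, is studied by Goverse and Kleptsyn [7].

### *An Economy without a Golden Rule*

PROOF OF THEOREM 4.3: Fix $1<\lambda<L<\min(2,1/\gamma)$, and with them $N$ and $\ell$. Four further quantities will be chosen, in this order: a noise level $\sigma$, a short interval $\Gamma$, the probability $\epsilon$, and a second noise level $\tau$.

(a) *The maps.* In Step 2 use affine maps, with $g_0(B_1)$ interior to $U$. Then $Y$ is smooth on $S_0$. Extend it smoothly to a slightly larger interval $U'\subset U$ that contains $g_0(B_1)$ in its interior, preserving (a.7). From now on $S_0=U'\cup I$.

Let $\Gamma$ be a short closed interval centered at the midpoint of $I$. In Step 1 use a $C^\infty$ map $g_0$, with $|g_0'|\le L$, such that:

- $g_0'$ vanishes only at the midpoint of $I$;
- $g_0''<-2$ on $\Gamma$, and $|g_0'|\ge\lambda$ on $I\setminus\Gamma$;
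- $g_0(B_0)$ lies in a compact subinterval of the interior of $I$ that does not depend on $\Gamma$.

A rounded tent has these properties; the last can be met because $L/2<1$.

(b) *Noise in the normal shock.* Replace $\omega^0$ by $\zeta\omega^0$, where $\zeta$ is uniform on $[1-\sigma,1+\sigma]$. Keep $Z$ and $Y$ unchanged. The next price after a normal shock becomes

$$g_{0,\zeta}=Y^{-1}(\zeta\,Y\circ g_0).$$

For small $\sigma$, this maps $B_1$ into the interior of $U'$ with a positive derivative. It maps $B_0$ into the interior of $I$, and there

$$g_{0,\zeta}=N+(1-\zeta)Y^*/\ell+\zeta(g_0-N).$$

In (a.3), $g_0$ must now be replaced by $\bar g_0=E[\zeta g_{0,\zeta}]$. Since $v_0=\gamma(v_2-v_1)$, the equation is restored by adding $\gamma(\bar g_0-g_0)$ to $\kappa_1g_1$ and subtracting the same function from $\kappa_2g_2$.

As $\sigma\to0$, we have $\bar g_0\to g_0$ in $C^1(B)$, uniformly in $\Gamma$. We can therefore fix $\sigma<1/4$, *independently of $\Gamma$*, so that the corrected $g_1,g_2$ satisfy (p) and $(1-\sigma)\lambda>\sqrt\lambda$.

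The definitions of $\omega^s$ and $K$ in Step 3, and the argument that follows them, now apply with the corrected maps. For small $\epsilon$ they give smooth $K$ and $C$ with negative derivatives, satisfying (a.1). Extend $K$ smoothly a little beyond each of the four intervals that make up $g_1(B)\cup g_2(B)$, and enlarge $S$ accordingly. The hypotheses of L.a.1 continue to hold, and every output $\omega\cdot Z(p)$, $p\in B$, is now interior to $K(S)$.

(c) *A smooth density.* Multiply the two coordinates of the shock by further independent factors $1+\tau\xi_1$ and $1+\tau\xi_2$, where each $\xi_j$ has a $C^\infty$ density supported in $[-1,1]$. For $0<\tau<1$, the resulting distribution $\nu_\tau$ satisfies A.1 and has a $C^\infty$ density. Keep $K$ fixed and consider the equation

$$p\,\nabla R(z)-\delta\int K^{-1}(\omega\cdot z)\,\omega\,d\nu_\tau(\omega)=0 .$$

Its left side is smooth in $(\tau,p,z)$ near $\tau=0$, $z=Z(p)$. Its Jacobian in $z$ is positive definite, since $R_j''>0$ and $K'<0$. By the implicit function theorem it has a smooth solution $Z_\tau$, and $Z_\tau\to Z$ in $C^2(B)$ as $\tau\to0$.

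For small $\tau$, the hypotheses of L.a.1, including the smooth ones, hold for $K$, $Z_\tau$, and $\nu_\tau$. This defines the economy. Part (i) follows from Corollary 3.1. The compact set $K(S)$ is invariant, so it carries $\mu$.

(d) *The Lyapunov exponent.* Prices move according to $g_\omega(p)=K^{-1}(\omega\cdot Z_\tau(p))$. For small $\tau$, these maps are uniformly $C^2$-close to the corresponding maps $g_{0,\zeta}$, $g_1$, $g_2$, which do not depend on $\epsilon$. Hence, once $\tau$ is small enough for the given $\epsilon$, the following hold.

1. For normal $\omega$, we have $|g_\omega'|\ge\sqrt\lambda$ on $I\setminus\Gamma$, and $g_\omega''<-1$ on $\Gamma$. Thus $|g_\omega'(p)|\ge|p-p_\omega|$ on $\Gamma$, where $p_\omega\in\Gamma$ is the only critical point of $g_\omega$.
2. If $\omega$ is rare or $p\notin I$, then $|g_\omega'(p)|\ge\beta$. Here $\beta\in(0,1)$ may depend on $\Gamma$, but not on $\epsilon$ or $\tau$.
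3. Normal shocks map $B$ into $B_0$, and $B_0$ into $I$. Rare shocks map $B$ into $B_1$.

Consider the stationary process of prices. The interval $I$ is reached only through a normal shock. Conditionally on such a shock, on $p_{-1}$, and on the $\xi_j$, we have $p_0=Y^{-1}(\zeta y)$ for a number $y\ge\frac12\min Y$. Since $Y'=-\ell$ on $I$, the density of $p_0$ on $I$ is at most

$$M=\ell/(\sigma\min Y),$$

which does not depend on $\Gamma$, $\epsilon$, or $\tau$.

By 3, the event that $\omega_1$ is normal and $p_0\in I$ has probability at least $\pi_0^3$. Also $\int_\Gamma\log(1/|p-p_\omega|)\,dp\le|\Gamma|(1+\log(2/|\Gamma|))$. Using 1 and 2, we obtain

$$\chi\ge\tfrac12\big(\pi_0^3-M|\Gamma|\big)\log\lambda-M|\Gamma|\Big(1+\log\frac2{|\Gamma|}\Big)-(1-\pi_0^3)\log\frac1\beta. \tag{a.11}$$

Choose $\Gamma$ so short that the right side is positive when $\pi_0=1$. Then choose $\epsilon$ so small that it remains positive, and finally choose $\tau$. Thus $\chi>0$.

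(e) *Conclusion.* By 1 and 2, each $g_\omega$ is one-to-one on each of three intervals that partition $B$: the interval $B_1$, and the two parts into which $p_\omega$ divides $B_0$ (for rare $\omega$, any division will do). The price $p_0$ has a bounded density, because $\nu_\tau$ has a bounded density with compact support, $Z_\tau$ ranges over a compact subset of the strictly positive orthant, and $K'$ is bounded. By Lemma 4.1, $k_0=K(p_0)$ is not a function of $h_0$.

A golden rule would have distribution $\mu$, by (i). The process $(k^*(h_t),\omega_t)$ would then be a copy of this stationary process, which is impossible. This proves (ii).

For (iii), note that $k_t$ and $k_t'$ are independent and identically distributed given $\omega_1,\dots,\omega_t$. Therefore

$$E(k_t-k_t')^2=2E\operatorname{Var}(k_t\mid\omega_1,\dots,\omega_t)\ge2E\operatorname{Var}(k_0\mid h_0)>0 .$$

*Q.E.D.*

REMARK: The device of reading the primitives off a prescribed value function and policy goes back to the inverse optimal problem of Kurz [6], and to [2].
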